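# Order-Optimal Batch-Adaptive Ranking of Test Items from a Finite, Evenly Spread Rasch Bank

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how much accuracy an adaptive test loses when it may re-rank its items only a few times. A student answers $q$ distinct items from a bank of $Q\ge 3q$ Rasch items in $B$ batches, and the student's ability is estimated in mean squared error. We assume that $q$ is large, that the difficulties are known, bounded and roughly evenly spread, and that abilities have a smooth, light-tailed, log-concave density, such as a normal density. For every $B$ and $Q$, we determine the second-order term of the optimal risk up to constants. It is attained by sorting the unused items by their distance from the current ability estimate. When $Q$ lies between $4q$ and a constant multiple of $q$, the number of extra items needed to match the best fully adaptive test has order $\sqrt q$ with two batches, $\log q$ with three, $\log\log q$ with four, and so on. Thus $\log^* q-O(1)$ batches are necessary and sufficient for a bounded number of extra items. For such banks, a restriction to $M$ preassembled forms, with repeated items skipped, adds a loss of order $q/M^2$.**

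## I. Introduction

A fully adaptive test chooses each item after seeing the previous response. In many courses and examinations, items must instead be issued in a few batches, and students must share a limited number of forms. The designer of such a *multistage* test needs to know how many batches and forms are enough. This question goes back to Lord [1] and has mostly been studied numerically [2], [3].

Vats, Lan, Studer, and Baraniuk [4] analyzed Rank-Rasch, which sorts items by the distance between their difficulty and the mean ability. They proved that, for a large class of students, it agrees with high probability with an entropy ranking that knows the abilities. They also ran it in batches on groups of students and observed performance comparable to fully adaptive testing. Their theorem does not cover that setting.

The existing theory of adaptive testing is mainly first-order. Chang and Ying [5] proved asymptotic efficiency for the Rasch model when every difficulty is available. Li and Zhao [6] and Lee and Li [7] proved multidimensional optimality results when item types can be reused, and [7] also gives conditions for asymptotic normality without reuse. First-order results cannot separate two batches from many. A separation requires counting extra items, which is the *deficiency* of Hodges and Lehmann [8].

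For unrestricted two-stage designs, a first stage of order $\sqrt q$ is the familiar choice [9]. The geometric schedules of batched bandits [10] then suggest a loss of order $q^{1/B}$ with $B$ batches.

Our main contribution is a pair of matching bounds for every number of batches and every evenly spread bank of size $Q\ge3q$. The rate $q^{1/B}$ is correct for very large banks. When the bank size is proportional to the test length, however, the third batch reduces the loss from $\sqrt q$ to $\log q$, and each further batch takes another logarithm. The reason is that items cannot be repeated. Even an examiner who knows the ability must use a whole window of difficulties, and an early item costs nothing if it falls in that window. For banks of proportional size, we also determine the cost of limiting the number of forms.

Iterated-logarithm trade-offs are known for selecting the best of many coins [11], where successive rounds eliminate candidates. Here they arise in estimating a single smooth parameter. To the best of our knowledge, the finite-bank trade-offs below are new. The proofs use the weighted van Trees argument [12], the Brascamp–Lieb inequality [13], and Azuma's inequality [14].

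Section II describes the model. Section III gives the algorithm. Section IV presents the results on batches, and Section V the result on forms. Section VI concludes. All proofs are in the Appendix.

## II. The Rasch Model and Batch-Adaptive Tests

The bank has $Q$ items with difficulties $\mu_1<\dots<\mu_Q$. A student has ability $a$, drawn from a density $f$. Given $a$, the responses $Y_i\in\{0,1\}$ are independent, with
$$P(Y_i=1\mid a)=p(a-\mu_i),\qquad p(x)=\frac1{1+e^{-x}}. \tag{1}$$
Let $w=p(1-p)$. The Fisher information of a set $A$ of items is $J_A(a)=\sum_{i\in A}w(a-\mu_i)$.

A *$B$-batch test of length $q$* administers $B$ disjoint, possibly empty, sets with $q$ items in total. Each batch, including its size, may depend on the responses to earlier batches and on an independent random seed. The test then reports an estimate $\hat a$. Define
$$R_B(q)=\inf \mathbb E(\hat a-a)^2,$$
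where the infimum is over all such tests and estimators. The risk of the best fully adaptive test is $R_\infty(q)=R_q(q)$.

## III. Ranking Items in Batches

Fix $K\ge4$. We make two assumptions.

**(A1)** The difficulties are known, lie in $[-K,K]$, and satisfy
$$\frac{j-i}{KQ}\le\mu_j-\mu_i\le\frac{K(j-i)}{Q}\qquad\text{whenever } j-i\ge\sqrt q .$$

**(A2)** The density $f$ is positive, twice continuously differentiable and log-concave on $\mathbb R$, and $\int e^{2|a|}\big(f+(f')^2/f\big)\,da<\infty$.

Assumption (A1) holds, for a suitable $K$, for the equally spaced quantiles of any density that is bounded above and below on a bounded interval. It allows irregular spacing over shorter runs of items. Every normal density satisfies (A2).

Throughout, $c,C,q_0$ are positive constants that depend only on $K$ and $f$. The values of $c$ and $C$ may change between occurrences, and $\asymp$ denotes equality up to such factors. Let $I=[-K-1,K+1]$.

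> **Batch-Rasch**
>
> Input: integers $1=t_0\le t_1\le\dots\le t_{B-1}$, called a *schedule*.
>
> Step 1. Set $x_0=0$, $N_k=\min\{t_k-1,\lfloor q/2\rfloor\}$ for $k<B$, and $N_B=q$.
>
> Step 2. For $k=1,\dots,B$, administer the $N_k-N_{k-1}$ unused items with the smallest $|\mu_i-x_{k-1}|$, breaking ties toward the lower index. Let $x_k$ maximize the likelihood of all responses so far over $I$, with $x_k=0$ if $N_k=0$.
>
> Step 3. Report the posterior mean of $a$.

For $B=1$, the selection rule is Rank-Rasch. For larger $B$, it is essentially the batch rule of [4] with one student per group. The new ingredient is the choice of very unequal batch sizes.

## IV. Optimality of Batch-Rasch

### A. A Benchmark with Known Ability

Let $A_m(x)$ be the first $m$ items when the bank is sorted by $|\mu_i-x|$. An examiner who knew $a$ would maximize the information by selecting $A_q(a)$. Put
$$J^*(a)=J_{A_q(a)}(a),\qquad R^*(q)=\mathbb E[1/J^*(a)].$$
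One additional item lowers $R^*(q)$ by an amount of order $q^{-2}$. Hence $q^2(R_B(q)-R^*(q))$ measures the loss in units of items.

### B. Main Theoretical Result

For $\gamma>0$, define
$$V_B(q,\gamma)=\inf\left\{\sum_{k=1}^{B-1}\frac{t_k-t_{k-1}}{t_{k-1}}\,e^{-\gamma t_{k-1}}+\frac q{t_{B-1}}\right\}, \tag{2}$$
where the infimum is over all schedules. We call the expression in braces the *cost* of the schedule.

**Theorem 1.** *Suppose (A1)–(A2) hold, $q\ge q_0$, and $Q\ge3q$. Let $\gamma=(q/Q)^2$. For every $B\ge1$,*
$$c\,V_B(q,\gamma)-C\ \le\ q^2\big(R_B(q)-R^*(q)\big)\ \le\ C\,V_B(q,\gamma). \tag{3}$$
*Batch-Rasch attains the upper bound with a schedule that depends only on $q,Q,B$ and $K$.*

The proof shows that the terms of (2) account for the whole loss, and that none can be avoided. The window $A_q(a)$ has width of order $q/Q$. An item chosen after about $t$ responses misses this window with probability exponentially small in $\gamma t$, which gives the sum. The last batch must fix the ends of the window, which gives the final term.

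To evaluate (2), let $\ell_0=q$ and $\ell_{j+1}=\max\{1,\log\ell_j\}$. Let $\log^*q$ be the least $j$ with $\ell_j=1$, and put
$$L_1(q)=q,\qquad L_2(q)=\sqrt q,\qquad L_B(q)=\ell_{B-2}\quad(B\ge3).$$

**Corollary 1.** *Under the assumptions of Theorem 1, the following hold uniformly in $B$.*

*(i) If $Q\le Kq$, then $V_B(q,\gamma)\asymp L_B(q)$.*

*(ii) If $Q\ge q^{3/2}$, then $V_B(q,\gamma)\asymp B(q^{1/B}-1)$.*

TABLE I. Order of the loss $q^2(R_B(q)-R^*(q))$.

| Bank size | $B=1$ | $B=2$ | $B=3$ | $B=4$ | Fully adaptive |
|---|---|---|---|---|---|
| $3q\le Q\le Kq$ | $q$ | $\sqrt q$ | $\log q$ | $\log\log q$ | $O(1)$ |
| $Q\ge q^{3/2}$ | $q$ | $\sqrt q$ | $q^{1/3}$ | $q^{1/4}$ | $\log q$ |

We can also compare directly with the best adaptive test. Let $D_B(q)$ be the least integer $d\ge0$ such that $R_B(q+d)\le R_\infty(q)$ on the same bank.

**Corollary 2.** *Suppose (A1)–(A2) hold, $q\ge q_0$, and $4q\le Q\le Kq$. For every $B\ge2$,*
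$$c\,L_B(q)-C\le D_B(q)\le C\,L_B(q).$$
*In particular, $D_B(q)$ stays bounded as $q\to\infty$ if and only if $B\ge\log^*q-O(1)$.*

**Remark 1.** For $Q\le Kq$, an order-optimal three-batch test is simple. It starts with order $\log q$ items chosen by Rank-Rasch, re-ranks and continues to the midpoint of the test, and then re-ranks once more.

**Remark 2.** The lower bound allows batch sizes that depend on the responses, while Batch-Rasch fixes them in advance. Adapting the sizes therefore does not improve the order of the loss.

**Remark 3.** The loss is measured against the benchmark for the same bank. Table I does not say that a larger bank gives a worse test. It says that more batches are needed to exploit a larger bank fully.

## V. Grouping Students

A test *uses $M$ forms* if each nonempty batch is taken from a list of $M$ item sets fixed in advance. The sizes of the forms given to a student must sum to at most $q$. If a form contains an item that the student has already answered, that item is skipped but still counts toward the length. Routing students among $G$ preassembled forms in each batch is the case $M\le BG$.

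Let $R_{B,M}(q)$ be the optimal risk with $B$ batches and $M$ forms.

**Theorem 2.** *Suppose (A1)–(A2) hold, $q\ge q_0$, and $3q\le Q\le Kq$. For all $B,M\ge1$,*
$$c\Big(L_B(q)+\frac q{M^2}\Big)-C\ \le\ q^2\big(R_{B,M}(q)-R^*(q)\big)\ \le\ C\Big(L_B(q)+\frac q{M^2}\Big).$$

**Remark 4.** Order $\sqrt q$ forms are thus necessary for a bounded loss, however many batches are allowed. This holds even though $M$ forms can be combined in exponentially many ways.

## VI. Conclusion

For evenly spread Rasch banks, sorting by distance from the current estimate is order-optimal under every limit on the number of batches. When the bank size is proportional to the test length, about $\log^*q$ batches and order $\sqrt q$ forms bring the loss down to a bounded number of items, and both are necessary. The results concern long tests and do not identify sharp constants. Those constants, and banks with unequal item discriminations, are left for future work.

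## Appendix

### A. Preliminary Lemmas

Write $h=q/Q$, so that $\gamma=h^2$. Let $\bar a$ be the point of $I$ nearest to $a$, and let $\rho(x)$ be the distance from $x$ to $[\mu_1,\mu_Q]$. Put $r_m(x)=\max_{i\in A_m(x)}|x-\mu_i|$ and $r=r_q$. Each $r_m$ is 1-Lipschitz. We often use $|w'|\le w$ and $w(a-\mu_i)\asymp e^{-|a|}$.

For $1\le j\le Q-q$, let $b_j=(\mu_j+\mu_{j+q})/2$. These points satisfy the spacing bounds in (A1), and
$$A_q(x)=\{s+1,\dots,s+q\},\qquad s=\#\{j:b_j<x\}. \tag{4}$$

For $|A|\le q$, let $\Delta(A,a)=J^*(a)-J_A(a)\ge0$. For $|A|=q$, let
$$\Lambda(A,x)=\sum_{i\in A}(x-\mu_i)^2-\sum_{i\in A_q(x)}(x-\mu_i)^2\ge0 .$$
These two losses satisfy
$$\Delta(A,a)\ge c\Lambda(A,a)\quad(a\in I),\qquad \Delta(A,a)\le Ce^{-|a|}\Lambda(A,\bar a)\quad(a\in\mathbb R). \tag{5}$$

To see this, pair the items $i\in A\setminus A_q(a)$ with the items $j\in A_q(a)\setminus A$. In each pair, $j$ is at least as close to $a$ as $i$. For $a\in I$, both bounds follow because the derivative of $u\mapsto w(\sqrt u)$ lies in $[-C,-c]$ on $[0,(2K+1)^2]$. For $a\notin I$, we have $A_q(a)=A_q(\bar a)$. Each pair then contributes at most $Ce^{-|a|}|\mu_i-\mu_j|$ to $\Delta(A,a)$ and at least $2|\mu_i-\mu_j|$ to $\Lambda(A,\bar a)$.

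**Lemma 1.** *Let $A$, with $|A|\le q$, be the random set of items answered in a test. Every estimator satisfies*
$$q^2\big(\mathbb E(\hat a-a)^2-R^*(q)\big)\ge16\,\mathbb E\Delta(A,a)-C .$$
*If $|A|\ge q/2$ always, then the posterior mean satisfies*
$$q^2\big(\mathbb E(\hat a-a)^2-R^*(q)\big)\le C\,\mathbb E\big[e^{2|a|}\Delta(A,a)\big].$$

*Proof.* Condition on the seed, so that there are finitely many transcripts. Let $P_a$ be the likelihood of the transcript. Its score $W=\sum_{i\in A}(Y_i-p(a-\mu_i))$ is a sum of martingale differences. Hence $\mathbb E[W\mid a]=0$ and $\mathbb E[W^2\mid a]=\mathbb E[J_A(a)\mid a]$.

Let $\phi=1/J^*$. The function $\log J^*$ is a maximum of 1-Lipschitz functions, so $|\phi'|\le\phi\le Ce^{|a|}/q$ almost everywhere. Put
$$Z=\frac{\partial_a(\phi fP_a)}{fP_a}=\phi W+\frac{(\phi f)'}f .$$
By (A2), the function $(\hat a-a)\phi fP_a$ and its derivative are integrable in $a$. Integration by parts gives $\mathbb E[(\hat a-a)Z]=\mathbb E\phi$. Therefore
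$$\mathbb E(\hat a-a)^2\ge2\mathbb E\phi-\mathbb EZ^2=R^*(q)+\mathbb E[\phi^2\Delta]-\int\frac{((\phi f)')^2}f .$$
The integral is at most $C/q^2$ by (A2), and $\phi\ge4/q$. This proves the first bound.

The Brascamp–Lieb inequality [13] implies that a density $e^{-v}$, with $v''$ continuous and positive, has variance at most $\int e^{-v}/v''$. The posterior is proportional to $fP_a$, so it has $v''\ge J_A$. The risk of the posterior mean is thus at most $\mathbb E[1/J_A(a)]$. Finally,
$$\frac1{J_A}-\frac1{J^*}=\frac{\Delta}{J_AJ^*}\le \frac{Ce^{2|a|}\Delta}{q^2}.\qquad\square$$

**Lemma 2.** *Let $c_0=1/(25K)$.*

*(a) For every $x$, $ch\le r(x)\le\rho(x)+Kh$.*

*(b) If $m\in\{q,\lfloor q/2\rfloor\}$ and $|x-x'|\le c_0h$, then $A_{\lfloor m/2\rfloor}(x')\subseteq A_m(x)$.*

*(c) For all $x,x'$, $\Lambda(A_q(x),x')\le C(1+q(x-x')^2)$.*

*(d) If $|A|=q$ and $[x,x+\delta]\subseteq[b_1,b_{Q-q}]$, then $\Lambda(A,x)+\Lambda(A,x+\delta)\ge cq\delta^2-C$.*

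*Proof.* Any $q$ consecutive items span a length between $ch$ and $Kh$, and these spans cover $[\mu_1,\mu_Q]$. This gives (a).

For (b), the items of $A_m(x')\setminus A_{\lfloor m/2\rfloor}(x')$ lie in two intervals, each of length $r_m(x')-r_{\lfloor m/2\rfloor}(x')$. One interval contains at least $m/4$ items, so this length is at least $h/(10K)$. For $i\in A_{\lfloor m/2\rfloor}(x')$, it follows that
$$|x-\mu_i|\le r_m(x)-\frac h{10K}+2|x-x'|<r_m(x).$$

For (c) and (d), note from (4) that $\Lambda(A,\cdot)$ is continuous and piecewise linear. At $b_j$, its slope increases by $2(\mu_{j+q}-\mu_j)\in[2h/K,2Kh]$.

If $A=A_q(x)$, this function vanishes on the piece containing $x$. With $\delta=|x-x'|$, at most $KQ\delta+\sqrt q+1$ of the $b_j$ lie between $x$ and $x'$. Each contributes at most $2Kh\delta$, which gives (c).

For (d), nonnegativity shows that the left side is at least
$$\Lambda(A,x)+\Lambda(A,x+\delta)-2\Lambda(A,x+\delta/2).$$
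Every $b_j$ contributes a nonnegative amount to this second difference. Those in the middle half of the interval contribute at least $h\delta/(2K)$ each, and there are at least $Q\delta/(2K)-\sqrt q-1$ of them. The total is at least $q\delta^2/(4K^2)-C\sqrt q\,\delta\ge cq\delta^2-C$. $\square$

**Lemma 3.** *For each integer $\lambda\ge1$, there is a constant $C_\lambda$ such that, for all $B$, $q\ge1$ and $0<\gamma\le1$,*
$$e^{-\lambda}\le V_B(q,\lambda\gamma)\le V_B(q,\gamma/\lambda)\le C_\lambda V_B(q,\lambda\gamma).$$

*Proof.* If all $t_k=1$, the cost is $q$. Otherwise, the first nonzero summand is at least $e^{-\lambda}$. The middle inequality is monotonicity.

For the last inequality, multiply $t_1,\dots,t_{B-1}$ by $\lambda^2$ and change the parameter from $\lambda\gamma$ to $\gamma/\lambda$. The summands with $k\ge2$ are unchanged, and the final term does not increase. If the old cost is $v$, the new first summand is at most $\lambda^2t_1\le\lambda^2(1+e^\lambda v)\le2\lambda^2e^\lambda v$. $\square$

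### B. Upper Bound in Theorem 1

Let $\varepsilon_k=|x_k-\bar a|$. For any adaptive choice of a fixed number $N_k$ of items,
$$P(\varepsilon_k\ge\delta\mid a)\le Ce^{-c(N_k+1)\delta^2}. \tag{6}$$
Indeed, suppose $N_k\ge1$ and $x_k\ge\bar a+\delta$. Then $a\le\bar a$, and the score at $\bar a+\delta$ is nonnegative by concavity. Summing over the answered items gives
$$\sum_i\big(Y_i-p(a-\mu_i)\big)\ge\sum_i\big(p(\bar a+\delta-\mu_i)-p(\bar a-\mu_i)\big)\ge cN_k\delta .$$
By Azuma's inequality [14], a sum of $N$ martingale differences bounded by one is at least $u$ with probability at most $e^{-u^2/(2N)}$. The other tail is symmetric. Since $\varepsilon_k\le2K+2$, we may replace $N_k$ by $N_k+1$ and include $N_k=0$. This proves (6), with constants that depend only on $K$.

Integrating (6) gives
$$\mathbb E[\varepsilon_k^2\mid a]\le\frac C{N_k+1},\qquad \mathbb E\big[\varepsilon_k^2\mathbf 1\{\varepsilon_k>c_0h/2\}\mid a\big]\le\frac{Ce^{-c\gamma(N_k+1)}}{N_k+1}. \tag{7}$$

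Let $A$ be the final item set of Batch-Rasch and let $x=x_{B-1}$. Then
$$\Lambda(A,\bar a)\le\Lambda(A_q(x),\bar a)+\sum_{i\in A\setminus A_q(x)}(\bar a-\mu_i)^2. \tag{8}$$
Batch $k$ is contained in $A_{N_k}(x_{k-1})$. In particular, the last batch contributes nothing to the sum.

Suppose that item $i$ belongs to batch $k<B$ and that $i\notin A_q(x)$. Put $\varepsilon=\max\{\varepsilon_{k-1},\varepsilon_{B-1}\}$. Lemma 2(b) gives $\varepsilon>c_0h/2$. We also have $\rho(\bar a)\le\varepsilon$. Otherwise $x$ and $x_{k-1}$ would lie outside $[\mu_1,\mu_Q]$ on the same side and would induce the same ranking. By Lemma 2(a),
$$|\bar a-\mu_i|\le\varepsilon+r(x_{k-1})\le3\varepsilon+Kh\le C\varepsilon .$$
Thus each item of batch $k$ contributes at most $C\varepsilon^2\mathbf 1\{\varepsilon>c_0h/2\}$ to (8).

Now apply Lemma 2(c) and (7), using $N_{B-1}\ge N_{k-1}$:
$$\mathbb E[\Lambda(A,\bar a)\mid a]\le C\left(1+\frac q{N_{B-1}+1}+\sum_{k=1}^{B-1}\frac{N_k-N_{k-1}}{N_{k-1}+1}e^{-c\gamma(N_{k-1}+1)}\right).$$
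Truncating the schedule at $\lfloor q/2\rfloor$ items does not increase any summand, and $q/(N_{B-1}+1)\le q/t_{B-1}+2$.

Choose a schedule whose cost at parameter $c\gamma$ is at most $2V_B(q,c\gamma)$. Lemma 3 then gives $\mathbb E[\Lambda(A,\bar a)\mid a]\le CV_B(q,\gamma)$ for every $a$. The upper bound follows from (5), Lemma 1, and $\mathbb Ee^{|a|}<\infty$. $\square$

### C. Lower Bound in Theorem 1

Let $S$ be the middle third of $[b_1,b_{Q-q}]$. Its length is at least $\delta_0=1/(6K)$, so $P(a\in S)\ge c$. A *history* consists of the seed and the responses so far.

**Lemma 4.** *Fix a history $H$ with $N$ responses, and let $0<\delta\le\delta_0$. Suppose $g\ge0$ and $g(x)+g(x\pm\delta)\ge\beta$ for both signs and all $x\in S$. Then*
$$\mathbb E[g(a)\mathbf 1_I(a)\mid H]\ge c\beta e^{-N\delta^2/8}P(a\in S\mid H).$$

*Proof.* The log-likelihood has second derivative at least $-N/4$, so $P_{x-\delta}P_{x+\delta}\ge e^{-N\delta^2/4}P_x^2$. Since $f\asymp1$ on $I$, the posterior density $\pi$ satisfies
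$$\max\{\pi(x-\delta),\pi(x+\delta)\}\ge ce^{-N\delta^2/8}\pi(x),\qquad x\in S.$$
Either $g(x)\ge\beta/2$, or both $g(x-\delta)$ and $g(x+\delta)$ are at least $\beta/2$. In both cases,
$$(g\pi)(x-\delta)+(g\pi)(x)+(g\pi)(x+\delta)\ge c\beta e^{-N\delta^2/8}\pi(x).$$
Integrate over $S$. $\square$

*The cost of one item.* Let $g_i(x)=\big((x-\mu_i)^2-r(x)^2\big)_+$. The pairing used for (5) gives $\Lambda(A,x)\ge\sum_{i\in A}g_i(x)$. We claim that, for every item $i$ and every history $H$ with $t-1$ responses,
$$\mathbb E[g_i(a)\mathbf 1_I(a)\mid H]\ge\frac ct\,e^{-C\gamma t}\,P(a\in S\mid H). \tag{9}$$

Suppose first that $8Kh\le\delta_0$. Take $\delta=4Kh+\delta_0/(2\sqrt t)\le\delta_0$. For $x\in S$, we have $r\le Kh\le\delta/4$ at $x$ and at $x\pm\delta$. Of two points at distance $\delta$, one is at least $\delta/2$ from $\mu_i$. Lemma 4 therefore applies with $\beta=\delta^2/8\ge c/t$. Since $t\delta^2\le C(\gamma t+1)$, this gives (9).

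Suppose next that $8Kh>\delta_0$, so that $\gamma\ge c$. By symmetry, take $i\le(Q+1)/2$. Since $Q\ge3q$, we have $\mu_{Q-q+1}-\mu_i\ge\delta_0$, and hence $g_i\ge\delta_0^2$ on $[K,K+1]$. The log-likelihood is $t$-Lipschitz, so $\pi(x)\ge ce^{-Ct}\pi(x')$ for all $x,x'\in I$. This gives (9) again.

Now take any $B$-batch test. Let $H_k$ be its history after $k$ batches, and let $t_k-1$ be the number of items in those batches. The items in batch $k$, as well as $t_k$ and $t_{k-1}$, are determined by $H_{k-1}$. Summing (9) and taking expectations gives
$$\mathbb E[\Lambda(A,a)\mathbf 1_I(a)]\ge c\,\mathbb E\left[\mathbf 1_S(a)\sum_{k=1}^{B-1}\frac{t_k-t_{k-1}}{t_{k-1}}e^{-C\gamma t_{k-1}}\right]. \tag{10}$$

*The cost of the last batch.* The whole set $A$ is determined by $H_{B-1}$. Apply Lemma 4 with $g=\Lambda(A,\cdot)$ and $\delta=\delta_0/\sqrt{t_{B-1}}$. Lemma 2(d) allows $\beta=(cq/t_{B-1}-C)_+$, so
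$$\mathbb E[\Lambda(A,a)\mathbf 1_I(a)]\ge c\,\mathbb E\big[\mathbf 1_S(a)\,q/t_{B-1}\big]-C. \tag{11}$$

Every realization of $(t_0,\dots,t_{B-1})$ is a schedule. Averaging (10) and (11) thus gives
$$\mathbb E[\Lambda(A,a)\mathbf 1_I(a)]\ge c\,P(a\in S)\,V_B(q,C\gamma)-C .$$
Lemma 3, (5), and Lemma 1 complete the proof. $\square$

### D. Proofs of the Corollaries

*Corollary 1(i).* Since $K^{-2}\le\gamma\le1$, Lemma 3 lets us replace $\gamma$ by $1$ or by $2$. The cases $B=1,2$ follow directly from (2), so let $B\ge3$.

For the upper bound, use parameter $2$ and take $t_k=\lceil\ell_{B-1-k}\rceil$ for $k\ge1$. For $k\ge2$, we have $t_k\le2e^{t_{k-1}}$. The indices with $t_k>t_{k-1}$ have distinct integers $t_{k-1}$. Hence
$$\sum_{k=2}^{B-1}(t_k-t_{k-1})e^{-2t_{k-1}}\le\sum_{n\ge1}2e^{-n}\le2. \tag{12}$$
The first summand of (2) is at most $\ell_{B-2}$, and the final term is $1$.

For the lower bound, take a schedule with cost $v\ge1/e$ at parameter $1$. Then
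$$t_1\le1+ev,\qquad t_k\le t_{k-1}(1+ve^{t_{k-1}}),\qquad q\le vt_{B-1}.$$
Put $s_k=\max\{t_k,1+ev\}$. Then $s_k\le s_{k-1}^2e^{s_{k-1}}\le e^{2s_{k-1}}$. It follows that $4s_k\le e^{4s_{k-1}}$ and $q\le s_{B-2}e^{2s_{B-2}}\le e^{4s_{B-2}}$. Taking logarithms repeatedly gives $\ell_{B-2}\le4s_1=4(1+ev)\le8ev$.

*Corollary 1(ii).* Here $\gamma\le1/q$. Replacing each $t_k$ by $\min\{t_k,q\}$ increases the cost by at most $1$ and makes each exponential at least $1/e$. With $t_B=q$, the new cost is at least
$$e^{-1}\sum_{k=1}^B(t_k/t_{k-1}-1)\ge e^{-1}B(q^{1/B}-1),$$
by the inequality of arithmetic and geometric means. The added $1$ is absorbed because $V_B\ge1/e$.

Conversely, let $b=\min\{B,\lfloor\log q\rfloor\}$ and $t_k=\lceil q^{1/b}\rceil^{\min\{k,b-1\}}$. The cost is at most $bq^{1/b}\le CB(q^{1/B}-1)$. $\square$

*Corollary 2.* For $0\le d\le q/3$, Theorem 1 applies at length $q+d$, and $L_B(q+d)\asymp L_B(q)$ uniformly in $B$. Each item has information of order $e^{-|a|}$, so $R^*(q)-R^*(q+d)\asymp d/q^2$. Theorem 1 and Corollary 1 with $B=q$ give $|R_\infty(q)-R^*(q)|\le C/q^2$. Therefore
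$$cL_B(q)-C-Cd\ \le\ q^2\big(R_B(q+d)-R_\infty(q)\big)\ \le\ CL_B(q)-cd .$$
Since $L_B(q)\le\sqrt q$, the right side is nonpositive for some $d\le C L_B(q)\le q/3$. The left side then gives the lower bound on $D_B(q)$. Finally, $\ell_{B-2}$ stays bounded exactly when $\log^*q-B$ is bounded above. $\square$

### E. Lower Bound in Theorem 2

Padding the last batch shows that $R_{B,M}\ge R_B$, so the term $L_B(q)$ comes from Theorem 1 and Corollary 1. By Lemma 1, it remains to prove $\mathbb E\Delta(A,a)\ge cq/M^2-C$.

Let $\eta=1/(24K)$ and $n=\lfloor\eta Q/M\rfloor$, so that $4n\le q$. If $n<\sqrt q$, then $q/M^2\le C$ and there is nothing to prove. Otherwise, divide the bank into consecutive blocks of $n$ items, with the last block possibly shorter. For a form $F$, let $u_F(j)$ count its items in block $j$, and put $U_F(j)=\sum_{j'\le j}u_F(j')$.

For $3\le j\le\lfloor(Q-q)/n\rfloor$, let $E_j$ be the event that the lowest item of $A_q(a)$ lies in block $j$. By (4), $E_j=\{b_{(j-1)n}<a\le b_{jn}\}$. These events are disjoint, and $P(E_j)\ge cn/Q$.

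On $E_j$, (A1) has two consequences:

- Items in blocks $1,\dots,j-2$ are at distance at least $r(a)+n/(KQ)$ from $a$.
- Items in block $j+2$ are at distance at most $r(a)-n/(KQ)$ from $a$.

Write $\tau=w(r(a))$ and $w_i=w(a-\mu_i)$. Since $r(a)\ge c$, items of the first kind have $\tau-w_i\ge cn/Q$, and items of the second kind have $w_i-\tau\ge cn/Q$. We also have the identity
$$\Delta(A,a)=(q-|A|)\tau+\sum_{i\in A_q(a)\setminus A}(w_i-\tau)+\sum_{i\in A\setminus A_q(a)}(\tau-w_i),$$
in which every term is nonnegative. The number of skipped repeats is at most $q-|A|$, so the first term charges each repeat at least $\tau\ge\tau-w_i$. Hence, on $E_j$,
$$\Delta(A,a)\ge\frac{cn}Q\Big(n-\sum_{F\text{ given}}\big(u_F(j+2)-U_F(j-2)\big)\Big)\ge\frac{cn}Q\,\zeta_j,$$
where
$$\zeta_j=n-\sum_{\text{all }F}\big(u_F(j+2)-U_F(j-2)\big)_+ .$$

Each form satisfies
$$\sum_j\big(u_F(j+2)-U_F(j-2)\big)_+\le5n. \tag{13}$$
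This is clear if $|F|<n$. Otherwise, let $j^*$ be the first index with $U_F(j^*)\ge n$. The terms with $j\ge j^*+2$ vanish, and the others sum to at most $U_F(j^*+3)\le5n$.

By (13), $\sum_j\zeta_j\ge Q-q-3n-5Mn\ge Q/3$. Since $\Delta\ge0$,
$$\mathbb E\Delta(A,a)\ge c\Big(\frac nQ\Big)^2\sum_j(\zeta_j)_+\ge\frac{cn^2}Q\ge\frac{cq}{M^2}.\qquad\square$$

### F. Upper Bound in Theorem 2

Here $h\asymp1$. For any $y$ and any $A$ with $|A|\le q$, (5) and Lemma 2(c) give
$$\Delta(A,a)\le Ce^{-|a|}\big(1+q(y-\bar a)^2+|A_q(y)\setminus A|\big). \tag{14}$$
All the tests below have $|A|\ge q/2$. By Lemma 1, it suffices to bound the conditional expectation of the last factor in (14), uniformly in $a$. All grids below are evenly spaced in $I$.

*Case 1: $B=1$ or $M=1$.* Rank-Rasch uses one form and has loss at most $Cq$ by Theorem 1.

*Case 2: $B,M\ge2$, and either $B=2$ or $M\le q^{1/4}$.* Give a fixed form of $\lceil\sqrt q\rceil$ items. Round the estimate $x_1$ to a point $y$ of a grid with $M-1$ points, and finish with the unused items nearest to $y$. Then $|A_q(y)\setminus A|\le\lceil\sqrt q\rceil$. By (7), the loss is at most $C(\sqrt q+q/M^2)$, which has the required order.

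*Case 3: $B\ge3$ and $M>q^{1/4}$.* We may assume $B\le\log^*q+2$, because $L_B(q)=1$ from that value on. Let $m=\lfloor q/2\rfloor$ and, for a large constant integer $\lambda$, set
$$N_0=0,\qquad N_k=\lambda\lceil\ell_{B-1-k}\rceil\quad(1\le k\le B-2),\qquad N_{B-1}=m .$$
For $q\ge q_0$, we have $N_{B-2}\le\lfloor m/2\rfloor$.

Let $z_k$ be $x_k$ rounded to a grid of $G\le C$ points, with rounding error at most $c_0h/4$. Run the first $B-1$ batches as in Batch-Rasch, with $z_{k-1}$ in place of $x_{k-1}$. Batch $k$ is determined by $z_0,\dots,z_{k-1}$. These batches therefore need at most $BG^B\le q^{1/4}/2\le M/2$ forms.

Put $z=z_{B-2}$. Let $y$ be $x_{B-1}$ rounded to a grid of $\lfloor M/(2G)\rfloor$ points, with error at most $C/M\le c_0h/4$. The last form consists of the $q-m$ items outside $A_m(z)$ that are nearest to $y$. It depends only on $(z,y)$, so at most $M/2$ further forms are needed. The form sizes sum to $q$.

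Let $T$ be the union of the first $B-1$ batches, so that $|T|=m$. If $|z-y|\le c_0h$, Lemma 2(b) shows that the last form is $A_q(y)\setminus A_m(z)$. In that case,
$$|A_q(y)\setminus A|\le|A_m(z)\setminus T|=|T\setminus A_m(z)| .$$
Batch $B-1$ lies in $A_m(z)$. By Lemma 2(b), so does batch $k\le B-2$, unless $|z_{k-1}-z|>c_0h$.

Each exceptional event forces one of the two estimates involved to be more than $c_0h/4$ from $\bar a$. Hence (6) gives
$$\mathbb E\big[\,|A_q(y)\setminus A|\ \big|\ a\big]\le Cqe^{-cN_{B-2}}+C\sum_{k=1}^{B-2}(N_k-N_{k-1})e^{-cN_{k-1}} .$$
Choose $\lambda$ with $c\lambda\ge2$. The first term is then bounded, the summand with $k=1$ is at most $C\ell_{B-2}$, and the remaining sum is bounded by (12).

Finally, (7) gives $\mathbb E[q(y-\bar a)^2\mid a]\le C(1+q/M^2)$. Substituting these bounds in (14) completes the proof. $\square$
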